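# Near-Optimal Human-Powered Categorization in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to plan the multiple-choice questions with which crowd workers place objects in a hierarchy of $n$ categories. Wu, Li and Li modeled the plan as a decision tree of minimum expected cost, and gave a quadratic-time 2-approximation and a fully polynomial time approximation scheme (FPTAS). We give a deterministic $(1+\epsilon)$-approximation that runs in $O(n/\epsilon^{2.5})$ time, for every hierarchy and every category distribution. The same algorithm applies to optimal search trees on trees. For that problem, the best previous FPTAS has a time bound above $n^{3.5}$, and the best ratio known in near-linear time was 2.

## 1. Introduction

A crowd worker cannot be shown a whole taxonomy at once. An object is therefore categorized through a sequence of paid questions. Each question names a category and asks whether the object belongs to that category itself, to one of its subcategories, or elsewhere. Wu et al. (2016) call the task of minimizing the expected number of questions the *Min-cost Decision Tree* (MDT) problem.

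For example, let "Goods" have the children "Food" and "Tools", and let "Tools" have the children "Saws" and "Drills". Suppose that 90% of the objects are saws or drills and the rest are food. Starting at "Goods" costs 1.9 questions per object, whereas starting at "Tools" costs 1.1.

In the framework of Wu et al., the plan is rebuilt whenever the estimated distribution changes, so construction time matters. Their algorithms, and later ones for the nearly identical problem of *search trees on trees* (STT), are either fast or accurate (Table 1). This raises a question: *can a plan within $1+\epsilon$ of optimal be built in time linear in the size of the hierarchy and polynomial in $1/\epsilon$?*

| Algorithm | Problem | Ratio | Time |
|---|---|---|---|
| Wu et al. (2016), greedy | MDT | 2 | $O(n^2)$ |
| Wu et al. (2016), FPTAS | MDT | $1+\epsilon$ | $\mathrm{poly}(n/\epsilon)$ |
| Berendsohn & Kozma (2022) | STT | $1+\epsilon$ | $O(n^{1+2/\epsilon})$ |
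| Berendsohn et al. (2023) | STT | 2 | $O(n\log n)$ |
| Berendsohn (2024) | STT | $1+\epsilon$ | $O(n^{3.53}\epsilon^{-1.27}\log^2(n/\epsilon))$ |
| **This paper** | both | $1+\epsilon$ | $O(n/\epsilon^{2.5})$ |

*Table 1. Decision tree construction algorithms.*

**Our Contributions:** We answer the question affirmatively (Theorem 1), in three steps.

- (Section 3.1) We decompose the hierarchy into blocks and add small bonus weights to their boundaries. The bonuses barely change the optimum, but they force the boundaries to be asked early.
- (Section 3.2) We prove that some near-optimal decision tree cuts the blocks only at a few prescribed places, and lets each block interact with its surroundings only for a short time.
- (Sections 3.3–3.4) We give a dynamic program that does at least as well as this tree and spends $O(\epsilon^{-2.5})$ amortized time per category.

## 2. Framework

### 2.1. Adaptive Strategies and Decision Trees

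Let $\mathcal T$ be a rooted tree with $n\ge2$ nodes, and let $\Pr$ be a distribution on its nodes. A *subtree* is any connected set of nodes. A question at $q$ reveals either that the target is $q$ or which component of $\mathcal T-q$ contains it.

**Definition 1 (Decision Tree).** A decision tree $\mathcal D$ on a subtree $K$ consists of a root $q\in K$ and, below it, a decision tree on each component of $K-q$.

The root has depth 1. Every node counts as its own ancestor and descendant. We write $K_v$ for the set of descendants of $v$ in $\mathcal D$, which is the candidate set when $v$ is reached. Two facts follow directly from the definition.

- **(P1)** Every subtree has a unique shallowest node, and this node is an ancestor of the whole subtree.
- **(P2)** Every node outside $K_v$ that is adjacent to $K_v$ is a proper ancestor of $v$. The parent of $v$ in $\mathcal D$ is such a node.

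**Definition 2 (Cost Metric).** Fix $\eta\in\{0,1\}$. The *price* of $v$ is $\mathsf{dep}_{\mathcal D}(v)-\eta\,[v\text{ is a leaf of }\mathcal D]$. For weights $w$, let $\mathsf{cost}_w(\mathcal D)$ be the weighted sum of the prices. Let $\mathsf{OPT}_w(K)$ be its minimum over decision trees on $K$, and let $\mathsf{OPT}_w=\mathsf{OPT}_w(\mathcal T)$.

The case $\eta=0$ is STT. The case $\eta=1$ is MDT, where no question is needed once a single candidate remains. MDT also permits questions only at internal nodes of the hierarchy. Accordingly, call $\mathcal D$ *legal* if, for each non-leaf $v$ of $\mathcal D$, the set $K_v$ contains a child of $v$ in $\mathcal T$. We will compete with all decision trees and output a legal one.

### 2.2. Rankings

An integer labeling $f$ of a subtree is a *ranking* if the path between any two distinct nodes with equal labels contains a smaller label. Node $u$ is *visible from* $v$ if no label on the $u$–$v$ path is smaller than $f(u)$. A *peak* is a node whose neighbors all have smaller labels.

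- **(P3)** In a ranking, the nodes visible from a given node have distinct labels. Conversely, let $f$ be a ranking on each of two subtrees that share only a node $p$. If no label below $f(p)$ is visible from $p$ on both sides, then $f$ is a ranking of their union.

The depth function of a decision tree is a ranking. Conversely, a ranking $f$ defines a decision tree $\mathcal D_f$ that always asks the candidate with the smallest label. The ancestors of $v$ in $\mathcal D_f$ are the nodes visible from $v$, and the leaves are the peaks. Thus, if all labels are positive,

$$\mathsf{cost}_w(\mathcal D_f)\le \mathsf{val}_w(f):=\sum_v w(v)\bigl(f(v)-\eta\,[v\text{ is a peak}]\bigr).\tag{1}$$

Equality holds when $f$ is a depth function.

## 3. Decision Tree Construction

**Theorem 1.** *Given $(\mathcal T,\Pr)$, $\eta\in\{0,1\}$ and $\epsilon\in(0,1]$, a deterministic algorithm constructs a decision tree of cost at most $(1+\epsilon)\mathsf{OPT}_{\Pr}$ in $O(n/\epsilon^{2.5})$ time. For $\eta=1$, the tree is legal.*

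**Remarks:** (1) Time is measured on a RAM with unit-cost arithmetic. If the probabilities are multiples of $1/M$, words of $O(\log(nM/\epsilon))$ bits suffice.

(2) Always asking an unweighted centroid shows that $\mathsf{OPT}_{\Pr}\le1+\log_2 n$. Theorem 1 therefore also gives *additive* error $\gamma\in(0,1]$ in $O(n(\gamma^{-1}\log n)^{2.5})$ time.

This section presents the algorithm and reduces Theorem 1 to five lemmas, which are proved in the appendices. We fix

$$\rho=\tfrac85,\qquad \delta=1/\lceil C\epsilon^{-1}\log_2(2/\epsilon)\rceil,\qquad w(v)=\Pr(v)+\delta/n^2,$$

where $C\ge400$ is a sufficiently large absolute constant.

### 3.1. Blocks and Bonuses

Join each internal node to a child with the most descendants in $\mathcal T$, and call its other children *light*. This partitions $\mathcal T$ into heavy paths.

Write a heavy path as $p_1,\dots,p_m$, from its leaf upward. Let $p_0$ be a dummy neighbor of $p_1$. Let $p_{m+1}$ be the parent of $p_m$, or a dummy if $p_m$ is the root. Dummies have weight zero and do not belong to $\mathcal T$. By convention, each $p_0$ has depth $-\infty$ and the dummy above the root has depth $0$. When the path is clear, we identify the index $x$ with the node $p_x$.

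Let $H(x)$ be the union of the full subtrees rooted at the light children of $x$. Define

$$U(x,y)=\bigcup_{i\text{ strictly between }x\text{ and }y}\bigl(\{p_i\}\cup H(i)\bigr).$$

Starting from $[0,m+1]$, recursively split each interval $[a,b]$ of length at least 2 into the *halves* $[a,c]$ and $[c,b]$, where $c=\lfloor(a+b)/2\rfloor$. The intervals that get split are called *blocks*. Each node $x$ of $\mathcal T$ is the midpoint of exactly one block, denoted $J_x$.

For an interval $I=[a,b]$, the *spine* is $p_a,\dots,p_b$, and $U_I=U(a,b)$. For a block $I$, put

$$s_I=1+\lfloor\log_2|U_I|\rfloor,\qquad \delta_I=\frac{\delta}{s_I^3},\qquad \beta_I=\delta_I\,w(U_I),\qquad h_I=3+\Bigl\lceil\log_\rho\frac8{\delta_I}\Bigr\rceil .$$

Every block $I$ adds the *bonus* $\beta_I$ to the weight of its midpoint and of each non-dummy endpoint. Let $\hat w$ denote the resulting weights.

**Lemma 1.** *(a) Each node $v$ lies in $U_I$ for at most $2s$ blocks with $s_I=s$. Hence $\sum_{I:\,v\in U_I}\delta_I\le4\delta$. (b) Every block satisfies $\hat w(U_I)\le2w(U_I)$.*

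**Lemma 2.** $\mathsf{OPT}_{\hat w}\le\bigl(1+O(\delta\log\frac1\delta)\bigr)\mathsf{OPT}_w$.

### 3.2. Nets

For a block $J=[i,j]$, let $\mu(J)=\hat w(U_J)+\hat w(p_j)$. For a half $B$ of a block $I$, let $\theta_B=\beta_I/(800h_I)$.

**Definition 3 (Net).** If $B$ has length 1 or equals $[0,m+1]$, its net $N(B)$ consists of its two endpoints. For any other block $B=[a,b]$, with halves $B_1$ and $B_2$,

$$N(B)=\{a,b\}\cup\{x\in N(B_1)\cup N(B_2):\ a<x<b,\ \mu(J_x)>\theta_B\}.$$

For a half $B$ of $I$, let $j_B$ be the largest integer $j\le h_I$ such that

$$|N(B)|\le1000\,s_Ih_I\,\rho^{\,h_I-j}.\tag{2}$$

The next lemma describes the tree that the algorithm competes with. Part (iii) says that when a net is large, the first question on its spine comes early.

**Lemma 3.** *Every half $B$ has $j_B\ge1$. Moreover, there is a decision tree $\mathcal D$ with $\mathsf{cost}_{\hat w}(\mathcal D)\le\mathsf{OPT}_{\hat w}/(1-2\delta)$ whose depth function $d$ has the following property.*

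*Let $I$ be a block with midpoint $c$, let $b$ be either endpoint of $I$, and let $B$ be the half containing $b$. Suppose that $q\in I\setminus B$ is the shallowest node on the $q$–$b$ path. Let $z$ be the shallowest node of $U(q,b)$, and let $y$ be the shallowest node on the spine of $B$. Then:*

- *(i) $y\in N(B)$;*
- *(ii) $d(b),d(c)\le d(z)+h_I-1$ and $d(z)\le d(b)+1$;*
- *(iii) if $y\notin\{b,c\}$, then $d(y)-d(z)\le j_B$.*

### 3.3. Dynamic Programming

**Intuitions:** As in Cicalese et al. (2014) and Wu et al. (2016), a subproblem is told which depths it may use. Their subproblems record this over the full height of the decision tree. By Lemma 3(ii), we need only the last $h_I$ depths before a boundary node is asked. The absolute position of this window is irrelevant, because shifting all labels changes the value by a known amount.

A *piece* $(U;q,b)$ consists of a node set $U\subseteq\mathcal T$ and terminals $q,b\notin U$. We require that $U\cup\{q,b\}$ is connected, has $q$ as a leaf, and contains every neighbor of $U$ in $\mathcal T$. The terminal $q$ may be absent. In that case $\alpha=-\infty$ below, and conditions on $q$ are void.

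**Definition 4 (Context).** A context $(\alpha,\ell,S,\sigma)$ consists of an integer $\ell$, a label $\alpha<\ell$ (an integer or $-\infty$), a finite set $S$ of integers below $\ell$ with $\alpha\notin S$, and a bit $\sigma$. A labeling $f$ of $U$, extended by $f(q)=\alpha$ and $f(b)=\ell$, is *feasible* if:

- **(F1)** $f$ is a ranking of $U\cup\{q,b\}$;
- **(F2)** $q$ is visible from $b$;
- **(F3)** every node of $U$ visible from $b$ has its label in $S$;
- **(F4)** if $\sigma=1$, every neighbor of $b$ in $U$ has a label below $\ell$.

Its *value* is the sum in (1) over $v\in U$, with weights $\hat w$ and with peaks taken within $U\cup\{q,b\}$.

A *table of width $g$* stores an entry for each context with $\ell=0$, $S\subseteq[-g,-1]$ and $\alpha\in[-g,-1]\cup\{-\infty\}$. We *look up* an arbitrary context as follows. Subtract $\ell$ from all labels. Delete the elements of $S$ below $-g$, and replace $\alpha$ by $-\infty$ if it is below $-g$. Return the stored entry plus $\ell\,\hat w(U)$.

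We combine tables $X$ and $Y$ by three operations, each producing a table of width $g$. The two input pieces, including their terminals, share exactly one node. An empty minimum is $\infty$.

**Absorb$_g(X,Y)$** combines $(U_X;q,b)$ and $(U_Y;\text{absent},b)$ into $(U_X\cup U_Y;q,b)$. Its entry for $(\alpha,0,S,\sigma)$ is

$$\min_{S_1\sqcup S_2=S}\ X(\alpha,0,S_1,\sigma)+Y(-\infty,0,S_2,\sigma).$$

**Meet$_{g,k}(X,Y)$** combines $(U_X;q,p)$ and $(U_Y;b,p)$ into $(U_X\cup\{p\}\cup U_Y;q,b)$. Its entries with $\sigma=1$ are $\infty$. Its entry for $(\alpha,0,S,0)$ is

$$\min_{\substack{1\le t\le k,\ \sigma'\in\{0,1\}\\ S_1\sqcup S_2=S\cup[1,t-1]}}X(\alpha,t,S_1,\sigma')+Y(0,t,S_2,\sigma')+\hat w(p)(t-\eta\sigma').$$

**Chain$_{g,k}(X,Y)$** combines $(U_X;q,p)$ and $(U_Y;p,b)$ into $(U_X\cup\{p\}\cup U_Y;q,b)$. Its entry for $(\alpha,0,S,\sigma)$ is

$$\min_{\substack{t\in S,\ t>\alpha\\ S_1\subseteq S\cap[t-k,t-1]}}X(\alpha,t,S_1,0)+Y\bigl(t,0,S\setminus(S_1\cup\{t\}),\sigma\bigr)+\hat w(p)\,t.$$

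Algorithm 1 computes tables $A[q,b]$ for pieces $(U(q,b);q,b)$ and tables $H[x]$ for pieces $(H(x);\text{absent},x)$. A piece with $U=\emptyset$ has the zero table of width 0.

**Algorithm 1.** Process the heavy paths bottom-up. On each path:

1. For each $x\in[1,m]$, build $H[x]$ from the zero table by absorbing the tables of the light subtrees of $x$ in nondecreasing order of width. Each Absorb uses the width of the table being added.
2. Process the blocks $I$ bottom-up. Let $c$ be the midpoint of $I$ and let $h=h_I$. For each endpoint $b$, with half $B$, and each $q\in N(I)\setminus B$, compute
$$X=\mathrm{Absorb}_h(A[q,c],H[c]).$$
Let $A[q,b]$ be the table of width $h$ whose entries are the minima of the lookups in the following tables:
   - (a) $\mathrm{Chain}_{h,h}(X,A[c,b])$;
   - (b) $\mathrm{Meet}_{g,h-g}(X,A[b,c])$, for $0\le g\le h$;
   - (c) $\mathrm{Chain}_{h,g}\bigl(\mathrm{Absorb}_g(\mathrm{Meet}_{g,h-g}(X,A[y,c]),H[y]),\,A[y,b]\bigr)$, for $y\in N(B)\setminus\{b,c\}$ and $0\le g\le j_B$.
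3. The table of the subtree rooted at $p_m$ is $A[0,m+1]$, restricted to $\alpha=-\infty$ and with the dummy $p_0$ dropped.

On the root path, return the labeling obtained by tracing back the entry $A[0,m+1](-\infty,0,\emptyset,0)$.

Every table exists when it is needed. Indeed, $N(I)$ is contained in the union of the nets of its halves. By induction, once $I$ is processed, $A[q,b]$ exists for both endpoints $b$ and all $q\in N(I)\setminus\{b\}$.

**Lemma 4.** *Algorithm 1 returns a ranking $f$ of $\mathcal T$ with positive labels and $\mathsf{val}_{\hat w}(f)\le\mathsf{cost}_{\hat w}(\mathcal D)$, where $\mathcal D$ is the tree of Lemma 3.*

**Lemma 5.** *Algorithm 1 runs in $O(n/\epsilon^{2.5})$ time. Within the same bound, its output $f$ can be converted into a decision tree of $\hat w$-cost at most $\mathsf{val}_{\hat w}(f)$, which is legal if $\eta=1$.*

### 3.4. From DP to FPTAS

*Proof of Theorem 1.* All prices lie in $[1,n]$, so $\mathsf{OPT}_w\le\mathsf{OPT}_{\Pr}+\delta\le(1+\delta)\mathsf{OPT}_{\Pr}$. Since $\Pr\le\hat w$, Lemmas 2–5 bound the expected cost of the output by

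$$\frac{\mathsf{OPT}_{\hat w}}{1-2\delta}\le\Bigl(1+O\bigl(\delta\log\tfrac1\delta\bigr)\Bigr)\mathsf{OPT}_{\Pr}.$$

This is at most $(1+\epsilon)\mathsf{OPT}_{\Pr}$ when $C$ is large enough. Lemma 5 gives the running time and legality. □

## 4. Related Work

Parameswaran et al. (2011) studied crowd categorization with yes-or-no questions. Cicalese et al. (2011; 2014) analyzed the corresponding edge-query problem on trees, proving NP-hardness and giving an FPTAS for bounded degree. Wu et al. (2016) adapted that approach to multiple-choice questions. Theorem 1 strengthens their FPTAS (their Theorem 4). For any fixed $\epsilon<1$, it also improves on their greedy algorithm in both ratio and asymptotic time.

**Search Trees on Trees:** Berendsohn & Kozma (2022) gave a PTAS. Berendsohn et al. (2023) built centroid trees in $O(n\log n)$ time and proved that their ratio of 2 is tight. The closest result to ours is the FPTAS of Berendsohn (2024). As reported by Szyfelbein (2026), it takes

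$$O\bigl(\epsilon^{-2/\log_23}\,n^{1+4/\log_23}\log^2(n/\epsilon)\bigr)$$

time. Our bound is smaller for all $\epsilon\ge n^{-2}$. For much smaller $\epsilon$, the reported bound is the better one.

**Binary Search Trees:** On a path, STT is solved exactly in $O(n^2)$ time (Knuth, 1971). Larmore (1987) gave a subquadratic approximation, and Levcopoulos et al. (1989) obtained ratio $1+\epsilon$ in linear time for fixed $\epsilon$. Our nets follow the spirit of this work, in which weights are used to thin out the subproblems.

**Techniques:** The dynamic program over reserved and free depths comes from Cicalese et al. (2014) and Wu et al. (2016), as does the idea of proving weight decay by moving a separating node to the root. Rankings and visible labels are standard (Schäffer, 1989), and so are heavy paths (Sleator & Tarjan, 1983). Lemma 6 below adapts two known bounds to approximately optimal trees: the $2/3$ bound of Berendsohn et al. (2023), and the Fibonacci bound of Hirschberg et al. (1986) for binary search trees. To our knowledge, the bonus argument, Lemma 3 and the resulting short-window algorithm are new.

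## 5. Future Work

We do not know the best exponent of $1/\epsilon$ for a linear-time scheme, or whether arbitrarily small constant additive error is achievable in linear time. Our constants are large, and we have not evaluated the algorithm experimentally. Extending it to several questions per phase also remains open.

## A. Shrinkage

In this appendix, $w$ is any positive weight function. The *regret* of asking $q$ in a subtree $K$ is zero if $|K|=1$, and otherwise

$$r(K,q)=w(K)+\sum_{K'\text{ component of }K-q}\mathsf{OPT}_w(K')-\mathsf{OPT}_w(K).$$

By telescoping, every decision tree $\mathcal D$ on $K$ satisfies

$$\mathsf{cost}_w(\mathcal D)=\mathsf{OPT}_w(K)+\sum_v r(K_v,v).\tag{3}$$

Call $\mathcal D$ *tame* if $r(K_v,v)\le w(K_v)/200$ for all $v$. Optimal trees are tame.

**Lemma 6.** *In a tame tree with depth function $d$:*

- *(a) if $v$ is a child of $u$ and $|K_v|\ge2$, then $w(K_v)\le\frac34w(K_u)$;*
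- *(b) if $v$ is a descendant of $u$, then $w(K_v)\le\rho^{\,1-(d(v)-d(u))}\,w(K_u)$.*

*Proof.* Let $\mathcal E$ be a decision tree on $K$, where $|K|\ge2$. To *lift* a node $x$, ask $x$ first, and in each component of $K-x$ use the tree defined by the restriction of the ranking $\mathsf{dep}_{\mathcal E}$. Then $x$ has price 1, and leaves other than $x$ remain leaves. If a node $v\ne x$ has $k$ ancestors in $\mathcal E$ outside its own component of $K-x$, its price increases by at most $1-k$.

Let $q_1,q_2,q_3$ be consecutive nodes on a downward path of the tame tree, with candidate sets $K_i$ and weights $w_i=w(K_i)$. Let $\mathcal E$ be the tree on $K_1$ that makes these choices and is optimal in all other components that arise. By (3), its cost is at most $\mathsf{OPT}_w(K_1)+3w_1/200$.

Lift the median $x$ of $q_1,q_2,q_3$ in $\mathcal T$. No component of $K_1-x$ contains two of these three nodes. Hence prices fall by at least 1 on $K_3$, do not rise on $K_2\setminus K_3$, and rise by at most 1 on $K_1\setminus K_2$. This also holds for $x$ itself, whose old price is at least 1, and at least 2 if $x\in K_3$. The new cost is at least $\mathsf{OPT}_w(K_1)$, so

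$$w_3\le w_1-w_2+3w_1/200.\tag{4}$$

For (b), let $x_k$ be the weight of the candidate set $k$ steps above $v$. By (4), $x_k\ge\frac{64}{65}(x_{k-1}+x_{k-2})$. Also $x_1\ge x_0$ and $\frac{64}{65}(\rho+1)=\rho^2$. Induction gives $x_k\ge\rho^{k-1}x_0$.

For (a), take $q_1=u$ and $q_2=v$. Let $K_3$ be the component of $K_2-q_2$ that lies in the same component of $K_1-q_2$ as $q_1$. If there is none, omit $q_3$ and put $K_3=\emptyset$; then (4) is trivial. Lift $q_2$ in $\mathcal E$. Prices fall by at least 1 on $K_2\setminus K_3$, including at $q_2$ because $|K_2|\ge2$. They do not rise on $K_3$, and they rise by at most 1 elsewhere. Thus

$$w_2-w_3\le w_1-w_2+3w_1/200.$$

Adding (4) gives $3w_2\le2.03\,w_1$. □

Below we also use the inequality $\log_\rho x\le x$ for $x>0$, which holds because $\ln\rho>1/e$.

## B. Bonuses

### B.1. Proof of Lemma 1

(a) List the heavy paths met on the way from $v$ to the root. Let $n_k$ be the size of the full subtree rooted at the top of the $k$-th path, and let $n_0=0$. Then $n_{k+1}>2n_k$. A block on the $k$-th path with $v\in U_I$ satisfies $n_{k-1}<|U_I|\le n_k$. So the blocks with $v\in U_I$ and $s_I=s$ lie on at most two paths.

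On one path these blocks are nested, and each has length at most $|U_I|+1\le2^s$. There are therefore at most $s$ of them. Finally, $\sum_s2s\cdot\delta/s^3\le4\delta$.

(b) A node $x$ receives bonuses only from $J_x$, from blocks inside $J_x$, and from blocks on the heavy paths of its light children. If $x\in U_I$, each such block $J$ has $U_J\subseteq U_I$. Each block pays at most three bonuses, so (a) gives $\hat w(U_I)\le(1+12\delta)w(U_I)$. □

### B.2. Proof of Lemma 2

We add the bonuses gradually. Let $\tau=\hat w-w$ and $w_t=w+t\tau$. Fix $t\in(0,1]$, and let $\mathcal D_t$ be optimal for $w_t$, with depth function $d$. Every price is at least half the depth, so

$$\Lambda:=\sum_uw_t(u)d(u)=\sum_zw_t(K_z)\le2\,\mathsf{OPT}_{\hat w}.$$

Let $z$ be the shallowest node of $U_I$, and let $v$ receive a bonus from $I$. Since $v$ is in or adjacent to $U_I\subseteq K_z$, it is a descendant or an ancestor of $z$. We have $w_t(v)\ge t\beta_I$ and $w_t(K_z)\ge t\beta_I$. In both cases, using Lemma 6(b) in the first,

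$$d(v)\le d(z)+1+\log_\rho\frac{w_t(K_z)}{t\beta_I}\le d(z)+1+\frac{w_t(K_z)}{w(U_I)}+\log_\rho\frac1{t\delta_I}.$$

Multiplying by $\beta_I$ gives

$$\beta_I\,d(v)\le\delta_I\sum_{u\in U_I}w(u)d(u)+\delta_I\,w_t(K_z)+\delta_I\,w(U_I)\Bigl(1+\log_\rho\frac1{t\delta_I}\Bigr).$$

Now sum over the blocks. By Lemma 1(a), the first terms total at most $4\delta\Lambda$. So do the second terms, because $z\in U_I$. The third terms total at most

$$w(\mathcal T)\sum_s\frac{2\delta}{s^2}\Bigl(1+\log_\rho\frac{s^3}{t\delta}\Bigr)=O\Bigl(\delta\log\frac1{t\delta}\Bigr)\Lambda .$$

Each block has at most three recipients, so $\mathsf{cost}_\tau(\mathcal D_t)=O(\delta\log\frac1{t\delta})\,\mathsf{OPT}_{\hat w}$.

Evaluating $\mathcal D_t$ under $w_{2t}$ shows that $\mathsf{OPT}_{w_{2t}}-\mathsf{OPT}_{w_t}\le t\,\mathsf{cost}_\tau(\mathcal D_t)$. Sum this over $t=\frac12,\frac14,\dots$. Since the optimum is continuous in the weights,

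$$\mathsf{OPT}_{\hat w}-\mathsf{OPT}_w=O\bigl(\delta\log\tfrac1\delta\bigr)\,\mathsf{OPT}_{\hat w}.$$

Rearranging proves the lemma, as $\delta$ is sufficiently small. □

## C. Proof of Lemma 3

All costs and regrets in this appendix refer to $\hat w$.

### C.1. Construction

We define $\mathcal D$ from the top down. Given a candidate set $K$, fix an optimal tree on $K$, with root $q^*$ and depth function $d^*$. Call a pair of blocks $J\subseteq B$ *active* if all of the following hold:

- $B$ is a half of another block, and its whole spine lies in $K$;
- $q^*$ is an interior node of the spine of $J$;
- $\mu(J)\le\theta_B$.

If no pair is active, ask $q^*$, which has zero regret. Otherwise choose an active pair with $J=[i,j]$ as large as possible, and ask $p_i$.

**Proposition 1.** *$\mathcal D$ is tame, and $\mathsf{cost}_{\hat w}(\mathcal D)\le\mathsf{OPT}_{\hat w}/(1-2\delta)$.*

*Proof.* Consider a step that uses $(J,B)$, where $B$ is a half of $I$. The set $K^0=K\cap U_J$ is connected. Removing it from $K$ leaves two components, one containing $p_i$ and the other containing $p_j$. Define

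$$f(p_i)=1,\qquad f=d^*+d^*(p_j)\ \text{ on }K^0,\qquad f=d^*\ \text{ elsewhere}.$$

Since $q^*\in K^0$, only $p_i$ has label 1. The labeling is a ranking on each of the three parts. Equal labels in different parts are separated either by $p_i$ or by $p_j$, whose label is below all labels of $K^0$. So $f$ is a ranking, and $\mathcal D_f$ has root $p_i$.

Compare the terms of (1) for $f$ and $d^*$. The term of $p_i$ does not increase. Every old peak other than $p_i$ and $p_j$ is still a peak. Writing $\mu=\mu(J)$, we obtain

$$r(K,p_i)\le d^*(p_j)\,\hat w(K^0)+\hat w(p_j)\le\mu\,d^*(p_j).$$

By Lemma 1(b), $\hat w(p_j)\ge\beta_J\ge\delta_J\hat w(U_J)/2$. Since $\delta_J\ge\delta_I$, this gives $\hat w(p_j)\ge\delta_I\mu/3$. Apply Lemma 6(b) to the optimal tree on $K$:

$$\begin{aligned}
r(K,p_i)&\le\mu\Bigl(2+\log_\rho\frac{3\hat w(K)}{\delta_I\mu}\Bigr)
=\mu\log_\rho\frac{\delta_I\hat w(K)}{\mu}+\mu\Bigl(2+\log_\rho\frac3{\delta_I^2}\Bigr)\\
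&\le\delta\,\hat w(K)+2h_I\theta_B=\delta\,\hat w(K)+\beta_I/400.
\end{aligned}$$

The midpoint of $I$ lies on the spine of $B$, so $\hat w(K)\ge\beta_I$. As $\delta\le1/400$, the tree is tame.

Each $B$ is used at most once, because the step using it removes a node from its spine. By (3) and Lemma 1(a),

$$\mathsf{cost}_{\hat w}(\mathcal D)-\mathsf{OPT}_{\hat w}\le\delta\sum_{v:\,|K_v|\ge2}\hat w(K_v)+\frac{2}{400}\sum_I\beta_I\le2\delta\,\mathsf{cost}_{\hat w}(\mathcal D).\qquad\square$$

We now fix $I,c,b,B,q,z,y$ as in Lemma 3 and write $s=s_I$, $h=h_I$ and $U=U(q,b)$.

### C.2. Property (i)

Suppose that $y\notin N(B)$. Then $y$ is interior to $B$. Since $y$ is shallowest, the spine of $B$ contains no dummy, and it lies in $K_y$ by (P1). By Definition 3, some block $B'$ with $J_y\subseteq B'\subseteq B$ satisfies $\mu(J_y)\le\theta_{B'}$.

Consider the step that asked $y$. If no pair was active, then $y=q^*$. But then $(J_y,B')$ was active, a contradiction. Otherwise $y$ is the lower endpoint of the chosen block $J$, so $J\subsetneq J_y$. Then $(J_y,B')$ was active as well, contradicting the maximality of $J$.

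### C.3. Property (ii)

We first show that

$$\hat w(K_{z'})\le8\,w(U_I)\quad\text{for every child $z'$ of $z$ with }|K_{z'}|\ge2.\tag{5}$$

**Case 1: $d(b)<d(z)$.** Both terminals are shallower than $z$, so $K_z=U$, and (5) follows from Lemma 1(b). Since $d(q)<d(b)$, (P2) gives $d(z)=d(b)+1$. This equality also holds if $b$ is a dummy, since then $U=\mathcal T$ and $d(b)=0$.

**Case 2: $d(z)<d(b)$.** Now $b\in K_z$. If also $q\in K_z$, then $d(z)<d(q)$, so $z$ is not on the $q$–$b$ path. Hence, in either event, all of $K_z\setminus U$ lies in the component of $K_z-z$ containing $b$.

If $K_{z'}$ is a different component, it is contained in $U$, and (5) holds. If it is the component containing $b$, Lemma 6(a) gives

$$\hat w(K_{z'})\le3\,\hat w(K_z\setminus K_{z'})\le3\,\hat w(U)\le6\,w(U_I).$$

This proves (5), and also $d(z)\le d(b)+1$. By (5) and Lemma 6(b), every descendant $v$ of $z$ with $g=d(v)-d(z)\ge2$ satisfies

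$$\hat w(K_v)\le8\,w(U_I)\,\rho^{\,2-g}\le\beta_I\,\rho^{\,h-1-g}.\tag{6}$$

Let $v\in\{b,c\}$. If $d(v)-d(z)\le1$, the bound in (ii) is immediate. Otherwise $v$ is a descendant of $z$ with $\hat w(v)\ge\beta_I$, and (6) forces $d(v)-d(z)\le h-1$.

### C.4. Property (iii) and the Bound on $j_B$

Call a block $J\subseteq B$ *large* if $\mu(J)>\theta_B$. Every interior point of $N(B)$ is the midpoint of a large block. The blocks inside $B$ occupy at most $s$ levels of the recursion. On one level, the sets $U_J\cup\{p_j\}$ that define $\mu$ are disjoint, and all but at most one lie in $U_B$. Therefore every half $B$ satisfies

$$|N(B)|\le2+s\Bigl(1+\frac{\hat w(U_B)}{\theta_B}\Bigr)\le2+s\Bigl(1+\frac{1600h}{\delta_I}\Bigr)\le1000\,sh\,\rho^{\,h-1}.$$

Thus $j_B\ge1$.

Now let $y\notin\{b,c\}$ and $g=d(y)-d(z)$. We may assume $g\ge2$. Also $g\le h-1$, because $d(y)\le d(c)$.

The spine of $B$ lies in $K_y$, and $U_B\subseteq U$ contains at most $g$ proper ancestors of $y$. If $U_J$ contains none of them, then $U_J\cup\{p_j\}\subseteq K_y$ by (P2). So each level has at most $g+\hat w(K_y)/\theta_B$ large blocks. By (6),

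$$|N(B)|\le2+s\bigl(h+800h\rho^{\,h-g}\bigr)\le1000\,sh\,\rho^{\,h-g}.$$

Hence $g\le j_B$. This completes the proof of Lemma 3. □

## D. Dynamic Programming

### D.1. Proof of Lemma 4

Call a table *sound* if, for each finite lookup, tracing back yields a feasible labeling whose value is at most the lookup. Say that a table *covers* a labeling $f$ of $U\cup\{b\}$ if its lookup is at most the value of $f$ in every context with $\ell=f(b)$ for which $f$ is feasible. Both notions are invariant under shifting all labels. We need two propositions.

**Proposition 2.** *The three operations preserve soundness.*

*Proof.* It suffices to check the stored entries. Indeed, the smallest label of the connected set $U\cup\{b\}$ is visible from $b$. So a labeling feasible for a stored context has all labels of $U$ at least $-g$. It stays feasible, with the same value, if $S$ is enlarged or if $\alpha=-\infty$ is replaced by an integer below $-g$.

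In each operation we take the union of the two input labelings. The formula bounds its value, because the discount for $p$ is taken only if $\sigma'=1$, and then (F4) makes $p$ a peak. It remains to check feasibility. The lists of visible labels below omit the shared node.

*Absorb.* The labels visible from $b$ on the two sides lie in the disjoint sets $S_1\cup\{\alpha\}$ and $S_2$. So (P3) gives (F1). Conditions (F2)–(F4) are inherited.

*Meet.* The labels visible from $p$ lie in the disjoint sets $S_1\cup\{\alpha\}$ and $S_2\cup\{0\}$, giving (F1). Labels are at least $\alpha$ on the $q$–$p$ path and at least $0$ on the $p$–$b$ path, giving (F2). A node other than $b$ that is visible from $b$ has a negative label, so it is also visible from $p$. If it belongs to $U$, its label is therefore a negative element of $S_1\cup S_2$, hence in $S$. This is (F3), and (F4) is void.

*Chain.* Labels on the $p$–$b$ path are at least $t$, so every node visible from $p$ is visible from $b$. This gives (F2). It also shows that the labels visible from $p$ lie in the disjoint sets $S_1\cup\{\alpha\}$ and $S\setminus(S_1\cup\{t\})$, giving (F1). A node of $U_X$ visible from $b$ is visible from $p$, and $t\in S$, so (F3) holds. Condition (F4) follows from $Y$ and from $t<0$. □

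**Proposition 3.** *Let $f$ label $U\cup\{b\}$ for the output piece of an operation of width $g$, with all labels in $U$ at least $f(b)-g$. Suppose that $X$ and $Y$ cover the restrictions of $f$. Then the output covers $f$ in each of the following cases:*

- *the operation is $\mathrm{Absorb}_g$;*
- *it is $\mathrm{Meet}_{g,k}$, the node $b$ is visible from $p$, and $f(p)\le f(b)+k$;*
- *it is $\mathrm{Chain}_{g,k}$, the node $p$ is visible from $b$, and all labels in $U_X$ are at least $f(p)-k$.*

*Proof.* Shift so that $f(b)=0$, and take a context for which $f$ is feasible. All labels in $U$ are at least $-g$. So $f$ is also feasible, with the same value, for the stored context $(\alpha,0,S,\sigma)$ used by the lookup. In each case we exhibit a term of the minimum for which both restrictions of $f$ are feasible.

*Absorb.* Let $S_1$ be the set of labels in $U_X$ visible from $b$. By (F3) and (P3), the visible labels in $U_Y$ lie in $S\setminus S_1$.

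*Meet.* The neighbor of $b$ toward $p$ has a positive label, so $\sigma=0$. Take $t=f(p)$, and let $\sigma'$ indicate whether $p$ is a peak. Both $q$ and $b$ are visible from $p$. By (P3), the nodes of $U_X\cup U_Y$ visible from $p$ have distinct nonzero labels below $t$. Those with negative labels are visible from $b$. All these labels therefore lie in $S\cup[1,t-1]$. Let $S_1$ consist of those occurring in $U_X$.

*Chain.* Take $t=f(p)$. Then $t\in S$ and $t>\alpha$, and $p$ is not a peak. Let $S_1$ be the set of labels in $U_X$ visible from $p$. These nodes are visible from $b$, so $S_1\subseteq S\cap[t-k,t-1]$. By (P3), the labels in $U_Y$ visible from $b$ avoid $S_1\cup\{t\}$.

Since $X$ and $Y$ cover the restrictions, the chosen term is at most the value of $f$. □

*Proof of Lemma 4.* Zero tables are sound, so all tables are sound by Proposition 2. The final context has $S=\emptyset$. No node of $\mathcal T$ is then visible from the top dummy, so all labels are positive.

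Let $d$ be the depth function of Lemma 3. We prove two claims by induction in the order of computation: $H[x]$ covers $d$, and $A[q,b]$ covers $d$ whenever $q$ is the shallowest node on the $q$–$b$ path. Zero tables satisfy both.

For $H[x]$, apply Lemma 3(ii) to the top block of each light subtree, with $q$ its lower dummy. All depths in that subtree are at least $d(x)$ minus the width of its table. Widths are absorbed in nondecreasing order, so Proposition 3 applies at every step.

For $A[q,b]$, use the notation of Lemma 3. All depths in $U(q,b)$ are at least $d(z)$. By (ii), they are at least $d(c)-h$ and at least $d(b)-h$. Thus $X$ covers $d$, and it suffices to find one table in step 2 that covers $d$.

- If $y=c$, table (a) does so by Proposition 3.
- If $y=b$, put $g=\max\{0,d(b)-d(z)\}$. By (ii), $g\le h$ and $d(c)\le d(b)+h-g$. So table (b) does so.
- Otherwise put $g=d(y)-d(z)$. By (i) and (iii), the pair $(y,g)$ is tried in (c). All depths in $U(q,b)$ are at least $d(y)-g$, and (ii) gives $d(c)\le d(y)+h-g$. The tables $A[y,c]$ and $A[y,b]$ cover $d$, because $y$ is shallowest on the spine of $B$. Proposition 3 now applies to the Meet, the Absorb and the Chain in turn.

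Finally, $d$ is feasible for the final context, and its value is $\mathsf{cost}_{\hat w}(\mathcal D)$. □

### D.2. Proof of Lemma 5

**Time Complexity:** Prefix sums along the heavy paths give all block sizes, bonuses and weights in $O(n)$ time. The widths of the light subtrees are sorted by one global bucket sort. Building $N(I)$ takes time linear in the sizes of the nets of its halves.

Consider a block with $s=s_I$ and $h=h_I$. For $g,k\le h$, counting the terms of the minima gives the following costs, up to factors polynomial in $h$:

$$\mathrm{Absorb}_g:\ 3^g,\qquad \mathrm{Meet}_{g,k}:\ 3^g2^k,\qquad \mathrm{Chain}_{h,k}:\ 2^h(3/2)^k.$$

By (2) and $3/2<\rho$, one table $A[q,b]$ therefore costs

$$h^{O(1)}\Bigl(3^h+|N(B)|\,2^h(3/2)^{j_B}\Bigr)\le s\,h^{O(1)}(2\rho)^h.$$

The same bound covers the single Absorb that adds a light subtree to its parent, which we charge to the top block of that subtree. We have $\rho^h=O(s^3/\delta)$ and $\log_\rho(2\rho)<2.475$. So the cost per table is $O(s^{O(1)}\delta^{-2.48})$.

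The block computes at most $|N(I)|$ tables. Its length is at most $2^s$, and its halves satisfy (2) with $j=1$. So its net and the nets of its halves have size $O(\min\{2^s,s^{O(1)}\delta^{-2}\})$. By Lemma 1(a), at most $4sn/2^s$ blocks have $s_I=s$. The total time is

$$O\Bigl(n\,\delta^{-2.48}\sum_{s\ge1}s^{O(1)}\min\{1,\delta^{-2}2^{-s}\}\Bigr)=n\,\delta^{-2.48}\log^{O(1)}\tfrac1\delta=O(n/\epsilon^{2.5}).$$

Tracing back stored minimizers visits $O(n)$ entries. For the word size in Remark (1), note that the numbers $s^3$ with $s\le1+\log_2n$ have least common multiple $n^{O(1)}$.

**Legality:** Let $\eta=1$. A node $u$ violates legality in $\mathcal D_f$ exactly when all its children in $\mathcal T$ have smaller labels and its parent $p$ in $\mathcal T$ has a larger one. Visit $\mathcal T$ bottom-up. At such a node, with $a=f(u)$, set $f(p)=a$ and $f(u)=a+1$.

The result is still a ranking, as the three kinds of equal-label pairs show.

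- The node $u$ is now a peak, so it is separated from every other node with label $a+1$.
- Any other node with label $a$ was separated from $u$ by a label below $a$. That label also separates it from $p$.
- Any remaining pair that was separated by $u$ is also separated by a child of $u$, whose label is smaller. Other separators have not increased.

The term of $u$ in (1) is unchanged, and the term of $p$ does not increase. All other peaks remain peaks, so the value does not increase. Only comparisons across edges at $p$ change, and $p$ only gets smaller. Hence no node already visited becomes a violation.

**Output:** Each label assigned during the traceback exceeds an earlier label by at most $\max_Ih_I$. All labels are thus $O(n\max_Ih_I)$, and we can radix sort them within the time bound.

Insert the nodes in decreasing order of label. Each inserted node becomes the parent of the roots of the adjacent components built so far, and these components are merged. This constructs $\mathcal D_f$ with $O(n)$ union and find operations. When the unions follow the edges of a tree known in advance, as they do here, such a sequence takes $O(n)$ time on a RAM (Gabow & Tarjan, 1985). Inequality (1) gives the cost bound. □
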